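\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\spec}{\mathsf{S}}
\newcommand{\mx}[1]{\lvert #1\rvert_{\max}}

\begin{document}
\title{A convex test for scalability in nonlinear network systems with delays, and exact thresholds on bounded-degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a nonlinear heterogeneous network with delays is input-to-state stable uniformly in its size. We give a sufficient condition in terms of a static convex program, and recover the theorem of Xie, Russo and Middleton, with its constants, as a limit case. The condition is also necessary when the delays are constant and the uncertainty is assigned agent by agent and link by link, through uniformly bounded damping data and frame-independent link classes with convex power sets. For one such class, symmetric and containing the zero link, we find in closed form the damping that is necessary and sufficient for scalability on all graphs of maximum degree $\Delta$. This threshold holds for heterogeneous constant delays and for a common bounded time-varying delay. Lossless links of strength $K$ contribute $(\Delta-2)K$ to it and, for vector-valued agents, elastic links contribute $(\Delta-2)^2K/(4(\Delta-1))$. Diagonal dominance charges $\Delta K$ for both. We apply the results to robotic formations and recurrent neural networks.
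\end{abstract}

\section{Introduction}
Vehicle platoons, robotic formations and neural networks are often designed before their size is known. Stability of each finite network is then not enough, since the effect of bounded disturbances on a single agent may grow as agents are added. A family of networks is \emph{scalable} if the largest deviation of an agent obeys an input-to-state stability (ISS) estimate common to the whole family.

Xie, Russo and Middleton \cite[Proposition 1]{XRM} proved that a nonlinear heterogeneous network with a time-varying delay is scalable if its Jacobian is block diagonally dominant with a uniform margin. Under this condition, each agent must be able to resist all its neighbours at once. Many couplings, however, can give energy to one end of a link only by taking it from the other. Bounds on the norms of the individual blocks cannot detect this. A global energy argument does detect it, but gives bounds that grow with the number of agents. We determine how much such reciprocity is worth for scalability.

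\subsubsection*{Related work}
Scalable ISS \cite{BK} extends string stability \cite{SH} beyond strings. The condition of \cite{XRM} has since been extended to multiplex integral protocols \cite{XR1} and, for input-output stability, to weighted norms and heterogeneous delays \cite{XR2}. Other sufficient conditions use vector Lyapunov functions \cite{Silva}, vector Razumikhin functions in discrete time \cite{Zhou}, or small-gain theorems for infinite networks \cite{MKG}. These approaches estimate each agent separately in terms of the size of its neighbours. Dissipativity and integral quadratic constraints \cite{MH,MC} can use cancellations between agents, but these works address $\sL_2$ stability.

The closest exact results concern linear positive systems. Knorn and Besselink \cite{KB} characterize the max-norm gain of a positive network by a static linear inequality, Briat \cite{Briat} treats positive systems with delays, and Colombino and Smith \cite{CS} give an exact convex test for robust stability. The networks studied here need be neither linear nor positive.

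Several ingredients of our proofs are borrowed. Passing to squared amplitudes in order to obtain convexity is familiar from quadratic programming \cite{KK} and load flow analysis \cite{Jabr}. Weighted sums of storage functions are standard \cite{MH}, and spatially decaying weights are the device of Combes and Thomas \cite{CT}. We place such weights on the tree of non-backtracking walks, see e.g. \cite{AFH}. Finally, the $\ell^1$ spectrum of the adjacency operator of the $\Delta$-regular tree is a filled ellipse with semi-axes $\Delta$ and $\Delta-2$, see \cite{FP}. For identical linear lossless links, the number $\Delta-2$ reflects this classical fact.

\subsubsection*{Statement of the contributions}
We replace the dynamics by a static power balance that is convex in the energies of the agents. Its Lagrange multipliers give one Lyapunov functional for each agent, with weights whose sum is bounded independently of the network size. The results are as follows.
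\begin{itemize}
\item Proposition \ref{P1} gives a sufficient condition with explicit constants on arbitrary graphs. Constant delays enter the static test, while time-varying delays require an additional gain condition. Corollary \ref{C1} recovers \cite[Proposition 1]{XRM} with the same gain, rate and overshoot.
\item Proposition \ref{P2} shows that the test is necessary and sufficient for constant delays and link-wise uncertainty, under the convexity and invariance assumptions of Definition \ref{D3} and the uniform bound \eqref{cbar}. The value of the program is then the exact worst-case long-run root-mean-square deviation of an agent.
\item Proposition \ref{P3} gives the exact damping threshold on all graphs of maximum degree $\Delta$, for every symmetric link class containing zero. It covers the common time-varying delay of \cite{XRM}. For lossless links it is strictly below what any test based on the magnitudes of the couplings can reach (Remark \ref{Rcomp}).
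\end{itemize}
Necessity always refers to the family of all networks consistent with the given data, and not to a single network.

\section{Mathematical preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mu_2(A):=\lambda_{\max}(A+A^T)/2$. For $z=(z_1,\dots,z_N)$ with $z_i\in\R^n$, we set $\mx{z}:=\max_i|z_i|$. For signals, $\|d\|_\infty:=\sup_{t\ge0}\mx{d(t)}$ and $\|z_0\|:=\max_{-\tau_0\le s\le0}\mx{z(s)}$. The symbol $\partial_j$ denotes the Jacobian with respect to $x_j$, and $\mathbf 1$ is the vector of ones. We often use that $(E,Y)\mapsto E^{1-1/p}Y^{1/p}$ is concave on $\R_+^2$ for $p>1$.

\subsubsection*{Useful results}
The first lemma is the Lagrange multiplier theorem under Slater's condition \cite[Section 8.3]{Lue}.
\begin{Lemma}\label{L1}
Let $F_0,\dots,F_q$ be real concave functions on a convex set $X$. Suppose that $F_1,\dots,F_q$ are all positive at some point, and that $F_0\le\gamma$ wherever they are all non-negative. Then there are $w_1,\dots,w_q\ge0$ such that $F_0+\sum_{i\ge1}w_iF_i\le\gamma$ on $X$.
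\end{Lemma}
The second is Halanay's inequality, cf. \cite{WYW}, for absolutely continuous functions.
\begin{Lemma}\label{L2}
Let $a>b\ge0$ and $\delta\ge0$. Let $y\ge0$ be continuous on $[-\tau_0,T]$ and absolutely continuous on $[0,T]$, with $\dot y(t)\le-ay(t)+b\max_{[t-\tau_0,t]}y+\delta$ almost everywhere. Then
\[
y(t)\le e^{-\hat\lambda t}\max_{[-\tau_0,0]}y+\frac{\delta}{a-b},
\]
where $\hat\lambda>0$ solves $\hat\lambda+be^{\hat\lambda\tau_0}=a$.
\end{Lemma}
\begin{proof}
For $Y>\max_{[-\tau_0,0]}y$, the decreasing function $\bar y(t):=Ye^{-\hat\lambda t}+\delta/(a-b)$ solves $\dot{\bar y}=-a\bar y+b\bar y(t-\tau_0)+\delta$. Thus $e^{at}(\bar y-y)$ is non-decreasing up to the first time at which $y=\bar y$. Since it is positive at $t=0$, there is no such time.
\end{proof}

\section{Statement of the control problem}
Consider $N$ agents with states $x_i\in\R^n$, governed for $t\ge0$ by
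\begin{align}
\dot x_i&=f_i(x_i,t)+u_i(t)+b_i(x_i,t)d_i(t),\label{sys}\\
u_i(t)&=\sum_{j\in\sN_i}h_{ij}(x_i(t),x_j(t),t)+\sum_{k\in\sD_c\cup\sD_v}g_i^k\big(x(t-\tau_k(t)),t\big).\label{prot}
\end{align}
Here $\sN_i$ is the set of neighbours of $i$ in a simple undirected graph; a one-way link has $h_{ji}=0$. The disjoint finite sets $\sD_c$ and $\sD_v$ index the delayed channels. All delays take values in $[0,\tau_0]$. They are constant for $k\in\sD_c$ and merely measurable for $k\in\sD_v$.

The maps $f_i,h_{ij},g_i^k,b_i$ are $C^1$ in the state and measurable in $t$. They are bounded on bounded sets, as are their Jacobians, and $\|b_i\|\le\bar b$. Disturbances are bounded and measurable, and initial histories are continuous. Signals from leaders are given functions of time, so we absorb the corresponding terms in $f_i$ and $g_i^k$. The model of \cite{XRM} has $\sD_c=\emptyset$ and a single channel in $\sD_v$.

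\subsection{Control goal}
Each network comes with a desired solution $x^d$, defined on $[-\tau_0,\infty)$, which solves \eqref{sys}--\eqref{prot} for $d=0$. Condition (i) of \cite[Proposition 1]{XRM} serves to ensure this. Let $z:=x-x^d$.
\begin{Definition}
A family of networks is $\sL_\infty$-scalable-input-to-state stable ($\sL_\infty$-sISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution of every member satisfies
\[
\mx{z(t)}\le\beta(\|z_0\|,t)+\gamma(\|d\|_\infty),\qquad t\ge0.
\]
It is \emph{exponentially} $\sL_\infty$-sISS if one can take $\gamma$ linear and $\beta(r,t)=Cre^{-\lambda t}$ with $\lambda>0$.
\end{Definition}
As in \cite{XRM}, the same type of estimate then holds for outputs with a common Lipschitz constant.

Let $J(x,t)$ be the Jacobian of the delay-free vector field $(f_i+\sum_jh_{ij})_{i=1}^N$. Along a solution,
\begin{equation}\label{err}
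\dot z(t)=A(t)z(t)+\sum_kH^k(t)z(t-\tau_k(t))+v(t),
\end{equation}
where $A(t):=\int_0^1J(x^d(t)+sz(t),t)\,ds$, the matrices $H^k(t)$ are the analogous averages of the Jacobians of $g^k$, and $v_i:=b_id_i$. All estimates below are proved on an arbitrary compact interval of existence, so they also exclude finite escape times.

\section{Technical results}
Our first condition uses a convex description of the power that the delay-free dynamics can deliver at given energies.
\begin{Definition}
Let $2\le p<\infty$ and $\bar c>0$. A \emph{$(p,\bar c)$-envelope} is a convex cone $\sC\subset\R_+^N\times\R^N$ that contains $(E,-\bar cE)$ for all $E\in\R^N_+$, and also contains, for all $x,\xi\in\R^{nN}$ and $t\ge0$, the pair $(E,P)$ given by
\begin{equation}\label{pair}
E_i=|\xi_i|^p,\qquad P_i=|\xi_i|^{p-2}\xi_i^T\big(J(x,t)\xi\big)_i .
\end{equation}
Given numbers $\eta_{ij}\ge0$, the \emph{static gain} of $(\sC,\eta)$ is the supremum of $\max_ir_i$, with $r_i:=E_i^{1/p}$, subject to
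\begin{equation}\label{static}
(E,P)\in\sC,\qquad P_i+r_i^{p-1}\Big(\sum_j\eta_{ij}r_j+1\Big)\ge0\quad\forall i.
\end{equation}
\end{Definition}
The constraints \eqref{static} are convex in $(E,P)$. If the static gain is at most $\Gamma<\infty$, then
\begin{equation}\label{auto}
\bar c\,\Gamma\ge1,\qquad \max_i\sum_j\eta_{ij}\le\bar c^2\Gamma .
\end{equation}
Indeed, for each $i$, \eqref{static} holds with $P=-\bar cE$, $r_j=1/\bar c$ for $j\ne i$, and $r_i=1/\bar c+\sum_j\eta_{ij}/\bar c^2$.

Fix any $\bar\eta\ge\max_i\sum_j\eta_{ij}$. We call $\lambda>0$ \emph{admissible} if $\varepsilon_\lambda:=\lambda+\bar\eta(e^{\lambda\tau_0}-1)<1/\Gamma$, and we set
\[
\Gamma_\lambda:=\frac{\Gamma}{1-\varepsilon_\lambda\Gamma},\qquad
G:=\inf_{\lambda\ \mathrm{admissible}}\Gamma_\lambda\Big(\frac{\bar c}{\lambda}\Big)^{1/p}.
\]

\begin{Proposition}\label{P1}
Suppose that network \eqref{sys}--\eqref{prot} satisfies:
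\begin{itemize}
\item[(i)] it has a $(p,\bar c)$-envelope $\sC$;
\item[(ii)] $\|\partial_jg_i^k\|\le\eta_{ij}^k$ everywhere for $k\in\sD_c$ and, with $\eta_{ij}:=\sum_{k\in\sD_c}\eta^k_{ij}$, the static gain of $(\sC,\eta)$ is at most $\Gamma<\infty$;
\item[(iii)] $\sum_{k\in\sD_v}\sum_j\|\partial_jg_i^k(x^k,t)\|\le\underline\sigma$ for all $i$, $t$ and $x^k\in\R^{nN}$, and $\underline\sigma G<1$.
\end{itemize}
Then there are an admissible $\lambda$ and a $\lambda'\in(0,\lambda)$ with
\[
\theta:=\underline\sigma e^{\lambda'\tau_0}\Gamma_\lambda\Big(\frac{\bar c}{\lambda-\lambda'}\Big)^{1/p}<1 .
\]
For any such pair and all $t\ge0$,
\begin{equation}\label{main}
\mx{z(t)}\le\frac{M}{(1-\theta^p)^{1/p}}\,e^{-\lambda't}\|z_0\|+\frac{\bar b\,G}{1-\underline\sigma G}\,\|d\|_\infty ,
\end{equation}
where $M:=(\bar c-\lambda)\Gamma_\lambda\big(ep(1+\bar c\tau_0)\big)^{1/p}$. In particular, a family satisfying (i)--(iii) with common $p,\bar c,\Gamma,\bar\eta,\underline\sigma,\tau_0,\bar b$ is exponentially $\sL_\infty$-sISS.
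\end{Proposition}

\begin{Remark}
Condition (ii) says that unit disturbances cannot sustain an amplitude larger than $\Gamma$ in a steady power balance. No bound is imposed on the degrees or on the norms of the delay-free couplings. By \eqref{auto}, one can always take $\bar\eta=\bar c^2\Gamma$. If $\sD_v=\emptyset$, then (iii) holds with $\underline\sigma=0$.
\end{Remark}

\begin{proof}
The pair $(\lambda,\lambda')$ exists by (iii) and continuity at $\lambda'=0$. In Steps 1--3, $\lambda$ is any admissible number, $o$ is a fixed agent, and $k$ ranges over $\sD_c$. Put $a:=\bar c-\lambda$. By \eqref{auto}, $a\ge1/\Gamma-\lambda\ge1/\Gamma_\lambda>0$. In particular $M\ge1$.

\emph{Step 1: duality.} Introduce variables $Y_{jk}\ge0$ and, for $(E,P)\in\sC$ and $\delta\ge0$, let
\[
B_i^\delta:=P_i+\lambda E_i+r_i^{p-1}\Big(e^{\lambda\tau_0}\sum_{j,k}\eta^k_{ij}Y_{jk}^{1/p}+\delta\Big).
\]
This function is concave in $(E,P,Y)$. Suppose that $B_i^1\ge0$ and $E_j-Y_{jk}\ge0$ for all $i,j,k$, and let $R:=\max_ir_i$. Then
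\[
P_i+r_i^{p-1}\Big(\sum_j\eta_{ij}r_j+1+\varepsilon_\lambda R\Big)\ge0\quad\forall i .
\]
Hence $(E,P)/(1+\varepsilon_\lambda R)^p$ satisfies \eqref{static}. This gives $R\le\Gamma(1+\varepsilon_\lambda R)$, so that $E_o\le R^p\le\Gamma_\lambda^p$.

All these constraints hold strictly at $E=s^p\mathbf 1$, $P=-\bar cE$, $Y=0$, for $0<s<1/\bar c$. Lemma \ref{L1} therefore gives $w_i,\nu_{jk}\ge0$ such that, for $\delta=1$,
\begin{equation}\label{dual}
E_o+\sum_iw_iB_i^\delta+\sum_{j,k}\nu_{jk}(E_j-Y_{jk})\le\Gamma_\lambda^p\delta^p
\qquad\forall (E,P)\in\sC,\ Y\ge0 .
\end{equation}
Applying this to $(E,P,Y)/\delta^p$ proves \eqref{dual} for every $\delta>0$. The case $\delta=0$ follows by continuity.

\emph{Step 2: size of the multipliers.} We test \eqref{dual} with $P=-\bar cE$ and $Y=0$. First take for $E$ the $o$-th coordinate vector, with $\delta=0$. Then take $E=\mathbf 1$, with $\delta=a(1+1/p)$. The two choices give
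\begin{equation}\label{mult}
aw_o\ge1,\qquad \frac ap\sum_iw_i+\sum_{j,k}\nu_{jk}\le e\,(a\Gamma_\lambda)^p .
\end{equation}

\emph{Step 3: a functional for agent $o$.} Fix the matrices $A(t),H^k(t)$ generated by the given solution. In this step, $z$ is any solution of the linear equation \eqref{err} with these matrices and a bounded input $v$. Define
\[
V(t):=\frac1p\sum_iw_i|z_i(t)|^p+\sum_{j,k}\nu_{jk}\int_{t-\tau_k}^te^{-p\lambda(t-s)}|z_j(s)|^p\,ds .
\]
Choose $E_i=|z_i(t)|^p$, $P_i=|z_i|^{p-2}z_i^T(A(t)z)_i$, $Y_{jk}=e^{-p\lambda\tau_k}|z_j(t-\tau_k)|^p$ and
\[
\delta(t):=\underline\sigma\max_{t-\tau_0\le s\le t}\mx{z(s)}+\mx{v(t)} .
\]
By the Jacobian bounds in (ii) and (iii), almost everywhere
\[
\dot V+p\lambda V\le\sum_iw_iB_i^{\delta(t)}+\sum_{j,k}\nu_{jk}(E_j-Y_{jk}).
\]
The pair $(E,P)$ is an average of pairs \eqref{pair} with the same $E$, and \eqref{dual} is affine in $P$. Thus \eqref{dual} applies and yields
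\begin{equation}\label{diss}
\dot V+p\lambda V+|z_o|^p\le\Gamma_\lambda^p\,\delta(t)^p .
\end{equation}
By \eqref{mult}, $|z_o(t)|^p\le paV(t)$ and $paV(0)\le M^p\|z_0\|^p$. We integrate \eqref{diss} and use $a\le\bar c$. Since $o$ is arbitrary,
\begin{equation}\label{conv}
\mx{z(t)}^p\le M^pe^{-p\lambda t}\|z_0\|^p+p\bar c\,\Gamma_\lambda^p\int_0^te^{-p\lambda(t-s)}\delta(s)^p\,ds .
\end{equation}

\emph{Step 4: the time-varying delays.} On $[-\tau_0,T]$, split the error as $z=z'+z''$, where $z'$ solves \eqref{err} with $v=0$ and $z''$ solves it with zero history.

Let $Z':=\max_{[-\tau_0,T]}e^{\lambda't}\mx{z'(t)}$. For $z'$ we have $\delta(s)\le\underline\sigma e^{\lambda'\tau_0}e^{-\lambda's}Z'$. Hence \eqref{conv} and $M\ge1$ give $(Z')^p\le M^p\|z_0\|^p+\theta^p(Z')^p$.

Let $Z'':=\max_{[-\tau_0,T]}\mx{z''(t)}$. Applying \eqref{conv} to $z''$ and taking the infimum over admissible $\lambda$ gives $Z''\le G(\underline\sigma Z''+\bar b\|d\|_\infty)$. Solving for $Z'$ and $Z''$ proves \eqref{main}.
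\end{proof}

Diagonal dominance corresponds to $p\to\infty$. With one delayed channel and $\tau_0=\sup_t\tau(t)$, the next statement gives \cite[Proposition 1]{XRM}. For several channels, see also \cite{XR2}.
\begin{Corollary}\label{C1}
Let $\sD_c=\emptyset$ and let the Jacobian bound in (iii) hold. Suppose that $\mu_2(J_{ii})+\sum_{j\ne i}\|J_{ij}\|\le-\bar\sigma$ everywhere, with $\bar\sigma>\underline\sigma$. Then
\[
\mx{z(t)}\le e^{-\hat\lambda t}\|z_0\|+\frac{\bar b}{\bar\sigma-\underline\sigma}\|d\|_\infty,
\qquad\text{where }\ \hat\lambda+\underline\sigma e^{\hat\lambda\tau_0}=\bar\sigma .
\]
\end{Corollary}
\begin{proof}
Fix a solution on $[0,T]$. The preceding proof uses \eqref{pair} only at the points $(x^d(t)+sz(t),t)$ with $s\in[0,1]$ and $t\le T$. At these points $\|J_{ij}\|\le C_T$ for some finite $C_T$. Since $r_i^{p-1}r_j\le r_i^p+r_j^p/p$, we may use the cone
\[
\sC_p:=\Big\{(E,P):E\ge0,\ P_i\le-\bar\sigma E_i+\frac{C_T}p\sum_jE_j\ \ \forall i\Big\},
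\]
with $\bar c=\bar\sigma$ and $\bar\eta=0$. Evaluating \eqref{static} at an agent of largest amplitude shows that we can take $\Gamma=(\bar\sigma-NC_T/p)^{-1}$ for large $p$.

Fix $0<\lambda'<\lambda<\hat\lambda$ and let $p\to\infty$. Then $\Gamma_\lambda\to1/(\bar\sigma-\lambda)$, $M\to1$, and $\theta\to\underline\sigma e^{\lambda'\tau_0}/(\bar\sigma-\lambda)<1$. Moreover, $\limsup G\le1/\bar\sigma$, because the infimum defining $G$ includes arbitrarily small rates. Pass to the limit in \eqref{main}, and then let $\lambda'\uparrow\hat\lambda$.
\end{proof}

We next show that the test with $p=2$ is exact when the uncertainty is assigned link by link. For $L=(L_{ab})_{a,b=1}^2$ with $n\times n$ blocks, and $\xi,\zeta\in\R^n$, let
\[
\pi(L,\xi,\zeta):=\big(|\xi|^2,\ |\zeta|^2,\ \xi^T(L_{11}\xi+L_{12}\zeta),\ \zeta^T(L_{21}\xi+L_{22}\zeta)\big).
\]
These are the energies at the two ends of a link and the powers delivered to them.

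\begin{Definition}\label{D3}
A \emph{link class} is a non-empty compact set $\Lambda\subset\R^{2n\times2n}$ such that:
\begin{itemize}
\item it is frame-independent, i.e. $Q^T\Lambda Q=\Lambda$ for all $Q=\mathrm{diag}(Q_1,Q_2)$ with $Q_1,Q_2$ orthogonal;
\item its \emph{power set}, the cone $\Pi(\Lambda):=\{\pi(L,\xi,\zeta):L\in\Lambda,\ \xi,\zeta\in\R^n\}$, is convex.
\end{itemize}
It is \emph{symmetric} if it is invariant under exchanging the two ends.
\end{Definition}
The following examples are verified in the Appendix.
\begin{Lemma}\label{L3}
(a) Let $\Omega=-\Omega\subset\R^2$ be non-empty, compact and convex. Let $\Lambda_\Omega$ consist of the matrices with $L_{11}=L_{22}=0$ and $(\xi^TL_{12}\zeta,\zeta^TL_{21}\xi)\in\Omega$ for all unit vectors $\xi,\zeta$. This is a link class, and its power set is given by $(P_1,P_2)\in\sqrt{E_1E_2}\,\Omega$.

(b) Let $n\ge2$ and $K>0$. The \emph{elastic} links $L=-[\,I\ \ {-Q}\,]^TS\,[\,I\ \ {-Q}\,]$, with $Q$ orthogonal and $0\preceq S=S^T\preceq KI$, form a symmetric link class. Its power set is given by
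\begin{equation}\label{elastic}
\Sigma:=-(P_1+P_2)\ge0,\qquad P_1^2\le K\Sigma E_1,\qquad P_2^2\le K\Sigma E_2 .
\end{equation}
\end{Lemma}
In (a), a rectangle $\Omega$ with sides parallel to the axes encodes separate bounds on $\|L_{12}\|$ and $\|L_{21}\|$. The segment $\Omega=\{(s,-s):|s|\le K\}$ gives the \emph{lossless} links, for which $L_{21}=-L_{12}^T$ and $\|L_{12}\|\le K$. Class (b) contains diffusive couplings with positive semidefinite matrix weights of norm at most $K$.

A \emph{specification} $\spec$ consists of a graph, real numbers $c_i$, a link class $\Lambda_{ij}$ on each edge, constant delays $\tau_k\le\tau_0$, and bounds $\eta_{ij}^k\ge0$. A network \emph{conforms} to $\spec$ if it has these delays, $\sD_v=\emptyset$, $\bar b=1$, $\|\partial_jg_i^k\|\le\eta_{ij}^k$, and the following holds.
\begin{itemize}
\item[(S)] At every $(x,t)$, the matrix $J(x,t)$ is the sum of a matrix $\mathrm{diag}(A_1,\dots,A_N)$ with $\mu_2(A_i)\le-c_i$ and, for each edge $\{i,j\}$, a matrix of $\Lambda_{ij}$ placed in block rows and columns $i,j$.
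\end{itemize}
For example, (S) holds if $\mu_2(\partial_if_i)\le-c_i$ and the Jacobian of each pair $(h_{ij},h_{ji})$ lies in $\Lambda_{ij}$. Let $\Gamma(\spec)$ be the supremum of $\max_i\sqrt{E_i}$ over $E\ge0$ and real $P_{ij}$ subject to
\begin{align}
&(E_i,E_j,P_{ij},P_{ji})\in\Pi(\Lambda_{ij})&&\text{for each edge},\label{link}\\
&c_iE_i\le\sum_{j\in\sN_i}P_{ij}+\sum_j\eta_{ij}\sqrt{E_iE_j}+\sqrt{E_i}&&\text{for each agent}.\label{node}
\end{align}

\begin{Proposition}\label{P2}
Consider a collection of specifications with a common $\tau_0$ and a common $\bar c>0$ such that
\begin{equation}\label{cbar}
c_i+\sum_{j\in\sN_i}\min_{L\in\Lambda_{ij}}\|L\|\le\bar c\quad\forall i .
\end{equation}
Let $\sF$ be the family of all networks conforming to one of them. The following are equivalent:
\begin{itemize}
\item[(a)] $\sF$ is exponentially $\sL_\infty$-sISS;
\item[(b)] $\sF$ is $\sL_\infty$-sISS;
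\item[(c)] the equilibria of the linear time-invariant members of $\sF$, under constant disturbances with $\|d\|_\infty\le1$, are uniformly bounded in $\mx{\cdot}$;
\item[(d)] $\sup_\spec\Gamma(\spec)<\infty$.
\end{itemize}
Moreover, for each $\spec$,
\begin{equation}\label{rms}
\Gamma(\spec)=\sup\ \limsup_{T\to\infty}\Big(\frac1T\int_0^T|z_i(t)|^2dt\Big)^{1/2},
\end{equation}
where the supremum is over conforming networks, agents $i$, and solutions with $\|d\|_\infty\le1$.
\end{Proposition}

\begin{Remark}
If all classes contain zero, \eqref{cbar} reduces to $c_i\le\bar c$. For elastic links and polygonal sets $\Omega$, the number $\Gamma(\spec)$ is found from $N$ second-order cone programs, each of size linear in that of $\spec$. Non-convex uncertainty can still be treated by Proposition \ref{P1}, after taking convex hulls, but necessity is then not claimed.
\end{Remark}

\begin{Remark}\label{Rtv}
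The restriction to constant delays cannot be dropped. Consider
\[
\dot z_1=-z_1+s(t)z_2+\tfrac32z_2(t-\tau(t)),\qquad \dot z_2=-z_2-s(t)z_1,\qquad |s(t)|\le K .
\]
Adding the two constraints \eqref{node} gives $\frac14(r_1^2+r_2^2)\le r_1+r_2$, so $\Gamma(\spec)\le4\sqrt2$ for every $K$. Now let $t-\tau(t)=\lfloor t\rfloor$. In each unit period, take $s=K$ for the first $\pi/(2K)$ time units, $s=-K$ for the last $\pi/(2K)$, and $s=0$ in between. As $K\to\infty$, the period map converges to a matrix with eigenvector $(0,1)$ and eigenvalue $\frac32-\frac1{2e}>1$. The system is therefore unstable for large $K$.
\end{Remark}

\begin{proof}[Proof of Proposition \ref{P2}]
Clearly (a) implies (b). For (b)$\Rightarrow$(c), take $x^d=0$, apply the sISS estimate to the constant solution, and let $t\to\infty$. This bounds every equilibrium by $\gamma(1)$.

For (d)$\Rightarrow$(a), let $\sC$ be the set of $(E,P)$ with $E\ge0$ such that $P_i\le-c_iE_i+\sum_{j\in\sN_i}P_{ij}$ for all $i$, for some $P_{ij}$ satisfying \eqref{link}. This is a convex cone, and by (S) it contains the pairs \eqref{pair} for $p=2$. If $L$ has minimal norm in $\Lambda_{ij}$, then $\pi(L,\xi,0)+\pi(L,0,\zeta)\in\Pi(\Lambda_{ij})$. So for any $E$ we can satisfy \eqref{link} with $P_{ij}\ge-\|L\|E_i$ and $P_{ji}\ge-\|L\|E_j$. By \eqref{cbar}, $(E,-\bar cE)\in\sC$. Thus $\sC$ is a $(2,\bar c)$-envelope, and its static gain is $\Gamma(\spec)$. Proposition \ref{P1}, with $\Gamma=\sup_\spec\Gamma(\spec)$, $\bar\eta=\bar c^2\Gamma$ and $\underline\sigma=0$, gives (a).

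If $\Gamma(\spec)<\infty$, we can also use \eqref{diss} with $\Gamma=\Gamma(\spec)$. Averaging over $[0,T]$, and letting $T\to\infty$ and then $\lambda\downarrow0$, shows that the right side of \eqref{rms} is at most $\Gamma(\spec)$.

It remains to realize feasible points of \eqref{link}--\eqref{node} as equilibria. This proves both (c)$\Rightarrow$(d) and the other inequality in \eqref{rms}. The feasible set is convex and contains a point with $E=\bar c^{-2}\mathbf 1$. The supremum $\Gamma(\spec)$ is therefore unchanged if we require all $E_i>0$.

Take such a point and a unit vector $\hat e\in\R^n$, and set $z_i:=\sqrt{E_i}\,\hat e$. By frame independence, each edge has a matrix $L^{ij}\in\Lambda_{ij}$ with $\pi(L^{ij},z_i,z_j)=(E_i,E_j,P_{ij},P_{ji})$. Let $(h_{ij},h_{ji})$ be the linear map $L^{ij}$, and let $g_i^k(x):=\sum_j\eta^k_{ij}x_j$, $b_i:=I$ and $d_i:=\hat e$. Denote by $\phi_i$ the value of $u_i+d_i$ at the constant state $z$. Constraint \eqref{node} states that $z_i^T\phi_i\ge c_iE_i$. Define $f_i(x_i):=A_ix_i$ with
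\[
A_i:=E_i^{-1}\big(z_i\phi_i^T-\phi_iz_i^T-(z_i^T\phi_i)I\big).
\]
Then $\mu_2(A_i)=-z_i^T\phi_i/E_i\le-c_i$ and $A_iz_i=-\phi_i$. This linear time-invariant network conforms to $\spec$ and has the equilibrium $z$.
\end{proof}

Our last general result applies when only the maximum degree of the graph is known. Fix an integer $\Delta\ge2$ and a symmetric link class $\Lambda$ containing zero. Put $m:=\Delta-1$ and
\begin{equation}\label{kappa}
\kappa:=\max\{mP_1+P_2:\ (1,1,P_1,P_2)\in\Pi(\Lambda)\}.
\end{equation}
Fix also $c\in\R$ and $\eta_0,\eta_1,\tau_0\ge0$. Consider all networks, on all graphs with degrees at most $\Delta$, that have $\bar b=1$ and satisfy (S) with $c_i=c$ and $\Lambda_{ij}=\Lambda$. Among them:
\begin{itemize}
\item $\sF_v$ consists of those with a single delayed channel $g$ and an arbitrary measurable delay $\tau(t)\in[0,\tau_0]$, where $\|\partial_ig_i\|\le\eta_0$, $\|\partial_jg_i\|\le\eta_1$ for $j\in\sN_i$, and $\partial_jg_i=0$ otherwise;
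\item $\sF_c$ consists of those with only constant delays in $[0,\tau_0]$, in any number, where $\eta_{ii}\le\eta_0$, $\eta_{ij}\le\eta_1$ for $j\in\sN_i$, and $\eta_{ij}=0$ otherwise.
\end{itemize}

\begin{Proposition}\label{P3}
Each of the families $\sF_v$ and $\sF_c$ is $\sL_\infty$-sISS if and only if
\[
c>c^*:=\kappa+\eta_0+\Delta\eta_1 ,
\]
and in that case it is exponentially $\sL_\infty$-sISS. Otherwise, both contain linear time-invariant networks on trees whose equilibria under unit disturbances grow at least logarithmically in $N$, and at least as a positive power of $N$ if $c<c^*$. For the classes of Lemma \ref{L3}, with $\Omega$ invariant under exchanging coordinates,
\[
\kappa=\max_{\omega\in\Omega}\,(m\omega_1+\omega_2)\ \text{ for }\Lambda_\Omega,
\qquad
\kappa=\frac{(\Delta-2)^2}{4(\Delta-1)}\,K\ \text{ for elastic links}.
\]
In particular, $\kappa=(\Delta-2)K$ for lossless links.
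\end{Proposition}

\begin{Remark}\label{Rcomp}
To cover all lossless links, or all elastic links, the conditions of \cite{XRM} require $c>\Delta K+\eta_0+\Delta\eta_1$. In the elastic case, this is seen by giving all links the same rank-one matrix $S$.

The gap cannot be closed by a better small-gain argument. Consider scalar agents $\dot x_i=-cx_i+\sum_ja_{ij}x_j+d_i$ on a $\Delta$-regular graph, with $a_{ij}=-a_{ji}=\pm K$ on the edges. A test that uses only the magnitudes of the couplings, or the ISS gains of each agent with respect to its neighbours, gives the same verdict when all these weights are replaced by $+K$. The modified network has the eigenvalue $\Delta K-c$, so any such test requires $c>\Delta K$. Proposition \ref{P3} requires only $c>(\Delta-2)K$.
\end{Remark}

The proof rests on the following weights, which are constructed in the Appendix.
\begin{Lemma}\label{L4}
For each $\varepsilon>0$ there is $W=W(\Lambda,\Delta,\varepsilon)<\infty$ with the following property. For every graph with degrees at most $\Delta$ and every agent $o$, there are $w_i\ge0$ with $w_o\ge1$ and $\sum_iw_i\le W$ such that
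\begin{align}
\sum_iw_i\sum_{j\in\sN_i}P_{ij}&\le(\kappa+\varepsilon)\sum_iw_iE_i&&\text{whenever \eqref{link} holds with }\Lambda_{ij}=\Lambda,\label{wA}\\
\sum_{i\in\sN_j}w_i&\le(\Delta+\varepsilon)w_j&&\text{for all }j.\label{wB}
\end{align}
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{P3}]
\emph{Sufficiency.} Let $c>c^*$. Choose $\varepsilon>0$ so that $a:=c-\kappa-\varepsilon$ exceeds $b:=\eta_0+(\Delta+\varepsilon)\eta_1$. Fix an agent $o$, take the weights of Lemma \ref{L4}, and define the seminorm $|\xi|_w:=(\sum_iw_i|\xi_i|^2)^{1/2}$. Then $|\xi_o|\le|\xi|_w\le\sqrt W\mx{\xi}$.

Consider a member of $\sF_v$, and let $H(t)$ be its single delayed matrix in \eqref{err}. By (S), \eqref{wA} and averaging, $\sum_iw_i\xi_i^T(A(t)\xi)_i\le-a|\xi|_w^2$. By the Cauchy--Schwarz inequality and \eqref{wB},
\[
\sum_iw_i\Big(\sum_{j\in\sN_i}|\xi_j|\Big)^2\le\Delta\sum_j|\xi_j|^2\sum_{i\in\sN_j}w_i\le\Delta(\Delta+\varepsilon)|\xi|_w^2 .
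\]
Hence $|H(t)\xi|_w\le b|\xi|_w$. The function $y:=|z|_w$ is absolutely continuous, and $\dot y=0$ at almost every zero of $y$. Therefore, almost everywhere,
\[
\dot y(t)\le-ay(t)+b\,y(t-\tau(t))+\sqrt W\|d\|_\infty .
\]
Since $o$ is arbitrary, Lemma \ref{L2} gives
\begin{equation}\label{degbound}
\mx{z(t)}\le\sqrt W\Big(e^{-\hat\lambda t}\|z_0\|+\frac{\|d\|_\infty}{a-b}\Big),\qquad \hat\lambda+be^{\hat\lambda\tau_0}=a .
\end{equation}
For $\sF_c$, multiply \eqref{node} by $w_i$ and sum over $i$. With $r_i=\sqrt{E_i}$, the same estimates give $(a-b)|r|_w^2\le\sqrt W|r|_w$. Thus $\Gamma(\spec)\le\sqrt W/(a-b)$, and Proposition \ref{P2} applies.

\emph{Necessity.} Let $\gamma_0:=c^*-c\ge0$. Let $L\in\Lambda$ and unit vectors $\xi,\zeta$ attain \eqref{kappa}, and set
\[
\ell_{11}:=\xi^TL_{11}\xi,\quad\ell_{12}:=\xi^TL_{12}\zeta,\quad\ell_{21}:=\zeta^TL_{21}\xi,\quad\ell_{22}:=\zeta^TL_{22}\zeta .
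\]
Then $\kappa=m(\ell_{11}+\ell_{12})+\ell_{21}+\ell_{22}$. Let $C:=1+m|\ell_{12}|+|\ell_{21}|+\Delta\eta_1$, and define $s_0:=0$ and $s_{l+1}:=s_l+(1+\gamma_0s_l)/C$.

Take the complete $m$-ary tree of depth $2D$. Give it a single constant delay, with $\eta_{ii}=\eta_0$ and with $\eta_{ij}=\eta_1$ on the edges. Networks conforming to this specification $\spec_D$ belong to both families. Assign the amplitude $r_l:=s_{\min(l,2D-l)}$ to each agent at depth $l$, and the point $\pi(L,r_l\xi,r_{l+1}\zeta)$ to each edge from depth $l$ to depth $l+1$.

At depths $0$ and $2D$, constraint \eqref{node} reads $0\le0$. At any other depth, after division by $r_l$, it requires that
\[
-cr_l+m(\ell_{11}r_l+\ell_{12}r_{l+1})+\ell_{21}r_{l-1}+\ell_{22}r_l+\eta_0r_l+\eta_1(mr_{l+1}+r_{l-1})+1\ge0 .
\]
The left side is at least $\gamma_0r_l+1-C\max_\pm|r_{l\pm1}-r_l|$, which is non-negative by the definition of $s_l$. Hence $\Gamma(\spec_D)\ge s_D$. We have $s_D=D/C$ if $\gamma_0=0$, and $s_D=((1+\gamma_0/C)^D-1)/\gamma_0$ otherwise. Since $N\le\Delta^{2D+1}$, the equilibria built in the proof of Proposition \ref{P2} have the stated growth. They rule out $\sL_\infty$-sISS.

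\emph{Values of $\kappa$.} The formula for $\Lambda_\Omega$ is immediate from Lemma \ref{L3}. For elastic links, \eqref{elastic} with $E_1=E_2=1$ gives
\[
mP_1+P_2=-m\Sigma-(m-1)P_2\le-m\Sigma+(m-1)\sqrt{K\Sigma}\le\frac{(m-1)^2K}{4m}.
\]
Equality holds for $\Sigma=K(m-1)^2/(4m^2)$, $P_2=-\sqrt{K\Sigma}$ and $P_1=\sqrt{K\Sigma}-\Sigma$. This point satisfies \eqref{elastic} because $\Sigma\le K$.
\end{proof}

\section{Using the results in the design of scalable networks}
We return to the two types of application considered in \cite{XRM}. In both, the graph is arbitrary with degrees at most $\Delta$, where $\Delta\ge2$, and $\tau(t)\in[0,\tau_0]$ is measurable.

\subsection{Formation scalability}
After feedback linearization, the hand position $\chi_i\in\R^2$ of a unicycle robot obeys $\ddot\chi_i=\bar u_i+b_i(t)d_i$, with $b_i$ bounded \cite{Lawton,XRM}. We assume that this bound is common to all robots. Let $\tilde\chi_i:=\chi_i-\chi_i^d$ be the error from a smooth reference, and let $x_i:=\dot{\tilde\chi}_i+\alpha\tilde\chi_i$, with $\alpha>0$, be the usual sliding variable. Consider the protocol
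\begin{equation}\label{form}
\bar u_i=\ddot\chi_i^d-\alpha\dot{\tilde\chi}_i-cx_i-\sum_{j\in\sN_i}\nabla U_{ij}(x_i-x_j)+\eta_1\sum_{j\in\sN_i}(x_j-x_i)(t-\tau(t)),
\end{equation}
with $\eta_1\ge0$. The $C^2$ potentials satisfy $U_{ji}(y)=U_{ij}(-y)$, $\nabla U_{ij}(0)=0$ and $0\preceq\nabla^2U_{ij}\preceq KI$. The couplings may thus saturate, differ from link to link, or act along one direction only.

\begin{Corollary}
If $c>\frac{(\Delta-2)^2}{4(\Delta-1)}K+2\Delta\eta_1$, then the formations controlled by \eqref{form} are exponentially $\sL_\infty$-sISS in the errors $(\tilde\chi_i,\dot{\tilde\chi}_i)$.
\end{Corollary}
\begin{proof}
The variables $x_i$ obey \eqref{sys}--\eqref{prot} with $f_i=-cx_i$ and $x^d=0$. The links are elastic, with $Q=I$ and $S=\nabla^2U_{ij}$, and we can take $\eta_0=\Delta\eta_1$. After rescaling $d$, Proposition \ref{P3} bounds $x$. The stable filters $\dot{\tilde\chi}_i=-\alpha\tilde\chi_i+x_i$ transfer this bound to $\tilde\chi_i$ and $\dot{\tilde\chi}_i$, with constants independent of $N$.
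\end{proof}

\subsection{Scalability in recurrent neural networks}
Consider the Hopfield model
\begin{equation}\label{hop}
\dot x_i=-c_ix_i+\sum_{j\in\sN_i}a_{ij}\varphi_j(x_j)+\sum_{j\in\sN_i}\tilde a_{ij}\psi_j(x_j(t-\tau(t)))+I_i+d_i ,
\end{equation}
with $C^1$ activations and constant inputs $I_i$. Let $x^d$ be an equilibrium for $d=0$.

\begin{Corollary}
Suppose that $c_i\ge c$, $a_{ij}=-a_{ji}$, $|a_{ij}|\le K$, $|\tilde a_{ij}|\le\eta_1$, $0\le\underline s\le\varphi_j'\le1$ and $|\psi_j'|\le1$. If $c>(\Delta-1-\underline s)K+\Delta\eta_1$, then the networks \eqref{hop} are exponentially $\sL_\infty$-sISS.
\end{Corollary}
\begin{proof}
The pair $(J_{ij},J_{ji})=a_{ij}(\varphi_j',-\varphi_i')$ lies in the convex hull $\Omega$ of $\{\pm K(y_1,-y_2):y_1,y_2\in[\underline s,1]\}$. This set is invariant under exchanging coordinates, and $\kappa=K\max|my_1-y_2|=(m-\underline s)K$. Apply Proposition \ref{P3} with $\eta_0=0$.
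\end{proof}

\section{Numerical examples}
The numbers in this section come from the formulas above, not from simulation. The table lists the damping per unit link strength that must be exceeded when there are no delayed couplings.
\begin{center}
\begin{tabular}{l|cccc}
$\Delta$ & 2 & 3 & 4 & 6\\\hline
diagonal dominance \cite{XRM} & 2 & 3 & 4 & 6\\
exact value, lossless links & 0 & 1 & 2 & 4\\
exact value, elastic links & 0 & 1/8 & 1/3 & 4/5
\end{tabular}
\end{center}
In both examples below, the links are lossless with $K=1$, and $\Delta=3$, $\eta_0=0$, $\eta_1=0.1$. Then $c^*=1.3$, whereas diagonal dominance requires $c>3.3$.

\subsubsection{A scalable design without diagonal dominance}
Let $c=2$. Every link satisfies
\[
P_1+0.4P_2\le0.6\sqrt{E_1E_2}\le0.3E_1+0.4\cdot0.75E_2 .
\]
We can therefore run Step 3 of the proof of Lemma \ref{L4} with $q_l=0.4$, $\alpha_l=0.3$ and $\alpha_l'=0.75$ for all $l$. This gives $W=7$, the constant $1.35$ in \eqref{wA}, and the constant $3.3$ in \eqref{wB}. The argument for \eqref{degbound} then applies with $a=0.65$ and $b=0.1\sqrt{9.9}$. The disturbance gain is below $7.9$ for every size, every graph with degrees at most three, and every bounded delay $\tau(t)$.

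\subsubsection{A stable design that is not scalable}
Let $c=0.8$. For every member of $\sF_v$ we have $\mu_2(A(t))\le-0.8$ and $\|H(t)\|\le0.3$. By Lemma \ref{L2}, all members are exponentially stable in the Euclidean norm, at a common rate. Nevertheless, the necessity proof applies with $\gamma_0=0.5$ and $C=4.3$. On binary trees with $2^{2D+1}-1$ agents, the worst-case deviation under unit disturbances is at least $2((48/43)^D-1)$.

\section{Conclusions and discussion}
A convex static power balance suffices to certify scalability of nonlinear networks with constant delays, and an additional gain condition covers time-varying delays. The theorem of \cite{XRM} is the limit $p\to\infty$ of this result. For $p=2$, constant delays and link-wise specifications satisfying \eqref{cbar}, the test is exact. For a symmetric link class containing zero, scalability on all graphs of bounded degree reduces to the inequality $c>\kappa+\eta_0+\Delta\eta_1$, also under a common time-varying delay.

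Two questions are left open. First, we do not claim that the peak gain in \eqref{main} is optimal; only the root-mean-square gain \eqref{rms} is computed exactly. Second, for general specifications with time-varying delays we have only the sufficient condition (iii). Remark \ref{Rtv} shows that boundedness of $\Gamma(\spec)$ does not decide that case.

\appendix
\begin{proof}[Proof of Lemma \ref{L3}]
(a) Compactness, frame independence and the inclusion $(P_1,P_2)\in\sqrt{E_1E_2}\,\Omega$ follow from the definition. Every such point is attained with parallel vectors and with $L_{12}=\omega_1I$, $L_{21}=\omega_2I$ for some $\omega\in\Omega$. This matrix lies in $\Lambda_\Omega$ because $s\omega\in\Omega$ for $|s|\le1$. The cone is closed under addition, since
\[
\sqrt{E_1E_2}\,\Omega+\sqrt{E_1'E_2'}\,\Omega=\Big(\sqrt{E_1E_2}+\sqrt{E_1'E_2'}\Big)\Omega\subset\sqrt{(E_1+E_1')(E_2+E_2')}\,\Omega .
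\]

(b) The class is compact. A change of frames replaces $(S,Q)$ by $(Q_1^TSQ_1,Q_1^TQQ_2)$, and exchanging the ends replaces it by $(Q^TSQ,Q^T)$. Let $y:=Q\zeta-\xi$ and $\phi:=Sy$. Then $P_1=\xi^T\phi$, $P_2=-(Q\zeta)^T\phi$ and $\Sigma=y^TSy\ge|\phi|^2/K$. The Cauchy--Schwarz inequality gives \eqref{elastic}.

Conversely, let \eqref{elastic} hold with $E_1,E_2\ge0$. If $\Sigma=0$, take $S=0$. Otherwise pick $\phi$ with $|\phi|^2=K\Sigma$. Since $n\ge2$, there are $\xi,\zeta$ with $|\xi|^2=E_1$, $|\zeta|^2=E_2$, $\xi^T\phi=P_1$ and $\zeta^T\phi=-P_2$. Take $Q=I$ and $S=\phi\phi^T/\Sigma$. Then $\|S\|=K$ and $S(\zeta-\xi)=\phi$, so the point is attained. Finally, \eqref{elastic} describes an intersection of rotated second-order cones, which is convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
\emph{Step 1: one link.} Write $\Pi:=\Pi(\Lambda)$ and, for $q>0$, let
\[
\Phi_q(E_1,E_2):=\max\{P_1+qP_2:(E_1,E_2,P_1,P_2)\in\Pi\}.
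\]
This function is finite, concave and positively homogeneous on $\R_+^2$. Averaging a point of $\Pi$ with its mirror image gives a point of $\Pi$ with equal energies and equal powers. By \eqref{kappa}, it follows that
\begin{equation}\label{sym}
P_1+P_2\le\frac\kappa\Delta(E_1+E_2)\quad\text{on }\Pi .
\end{equation}
We claim that $\Phi_q(m,1/q)\le\kappa$ for $q\in[1/m,1]$. At $q=1/m$ this is \eqref{kappa}, and at $q=1$ it follows from \eqref{sym}. Since $\zeta$ can be replaced by $-\zeta$,
\[
\Phi_q(m,1/q)=\max_{L\in\Lambda,\ |\xi|=|\zeta|=1}\Big\{m\xi^TL_{11}\xi+\zeta^TL_{22}\zeta+\sqrt m\,\big|q^{-1/2}\xi^TL_{12}\zeta+q^{1/2}\zeta^TL_{21}\xi\big|\Big\}.
\]
The square of the absolute value is convex in $q$. Each expression in braces is therefore largest at an endpoint of $[1/m,1]$, which proves the claim.

Take a supergradient $(\alpha,q\alpha')$ of $\Phi_q$ at the interior point $(m,1/q)$. By homogeneity, for each $q\in[1/m,1]$ we obtain $\alpha,\alpha'$ with
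\begin{equation}\label{super}
P_1+qP_2\le\alpha E_1+q\alpha'E_2\ \text{ on }\Pi,\qquad m\alpha+\alpha'\le\kappa .
\end{equation}

\emph{Step 2: a slowly varying sequence.} Let $\kappa':=\kappa+\varepsilon/2$. Let $\mathcal U$ be the set of $(q,\alpha)\in(0,1]\times\R$ such that
\[
P_1+qP_2<\alpha E_1+q(\kappa'-m\alpha)E_2
\]
on the compact set $\Pi\cap\{E_1+E_2=1\}$. The set $\mathcal U$ is relatively open, and its fibre over each $q$ is an interval. Since $(1,0,0,0)\in\Pi$, we have $\alpha>0$ on $\mathcal U$. By \eqref{sym}, $(1,\kappa'/\Delta)\in\mathcal U$. Increasing $\alpha$ in \eqref{super} by $\varepsilon/(4m)$ shows that the fibres over $[1/m,1]$ are non-empty.

By openness, we can choose $q_*\in(0,1/m)$ such that the fibres over $[q_*,1]$ are non-empty and $1/q+mq\le\Delta+\varepsilon/2$ on that interval. For the latter, note that $1/q+mq$ is convex and equals $\Delta$ at $q=1/m$ and at $q=1$.

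The set $\mathcal U\cap\{q\ge q_*\}$ is connected. Indeed, a splitting into two relatively open parts would keep each fibre in one part, and would thus project to a splitting of $[q_*,1]$. Any two points of a connected set are joined by a finite chain with arbitrarily small steps. Hence this set contains a sequence $(q_l,\alpha_l)_{l\ge0}$ that starts at $(1,\kappa'/\Delta)$, changes by at most $\varepsilon/(2m)$ in each coordinate at each step, and is eventually constant with $q_l=q_*$.

Set $\alpha_l':=\kappa'-m\alpha_l$. Then $P_1+q_lP_2\le\alpha_lE_1+q_l\alpha_l'E_2$ on $\Pi$. Moreover, for $l\ge1$,
\begin{equation}\label{chain}
\Delta\alpha_0\le\kappa+\varepsilon,\qquad m\alpha_l+\alpha'_{l-1}\le\kappa+\varepsilon,\qquad \frac1{q_{l-1}}+mq_l\le\Delta+\varepsilon .
\end{equation}
The sequence does not depend on the graph.

\emph{Step 3: the weights.} Consider the non-backtracking walks starting at $o$, that is, the walks that never immediately reverse a step. They form a tree, in which the children of a walk are its one-step extensions. The tree neighbours of a walk ending at $i$ correspond bijectively, through their endpoints, to the elements of $\sN_i$.

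Give a walk of length $l$ the weight $\rho_l:=q_0\cdots q_{l-1}$, with $\rho_0:=1$. Let $w_i$ be the total weight of the walks ending at $i$. Then $w_o\ge1$ and, since $mq_*<1$,
\[
\sum_iw_i\le W:=1+\Delta\sum_{l\ge1}m^{l-1}\rho_l<\infty .
\]
In particular, the sums below converge absolutely.

Group the left side of \eqref{wA} by the edges of the tree. The edge between a walk of length $l$ ending at $i$ and its extension to $j$ contributes
\[
\rho_l(P_{ij}+q_lP_{ji})\le\rho_l\alpha_lE_i+\rho_{l+1}\alpha_l'E_j .
\]
Now regroup the right sides by walks, and recall that $\alpha_l>0$. The root has at most $\Delta$ children, so it collects at most $\Delta\alpha_0E_o$. A walk of length $l\ge1$ ending at $i$ has at most $m$ children, so it collects at most $\rho_l(m\alpha_l+\alpha'_{l-1})E_i$. By \eqref{chain}, this proves \eqref{wA}.

Finally, each walk ending in $\sN_j$ has exactly one tree neighbour ending at $j$. Thus $\sum_{i\in\sN_j}w_i$ is the sum, over the walks ending at $j$, of the total weight of their tree neighbours. This total is at most $\Delta q_0\le\Delta$ for the root, and at most $\rho_l(1/q_{l-1}+mq_l)$ for a walk of length $l\ge1$. By \eqref{chain}, this proves \eqref{wB}.
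\end{proof}

\end{document}
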